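# WHICH SAMPLING RULES MAKE RANDOMIZED FIRST-ORDER METHODS FOR SADDLE POINT OPTIMIZATION CONVERGE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized primal-dual methods solve one dual subproblem per iteration, and their theory assumes that the subproblems are sampled independently. We prove that this assumption is necessary among all stationary ergodic sampling rules. Under any other such rule, and for every choice of constant stepsizes and extrapolation parameters, the iterates diverge exponentially, almost surely, on a smooth strongly convex problem with four variables and linear constraints. This is a special case of an exact criterion for methods that extrapolate from finitely many past iterates. If one linear identity between the extrapolation weights and the sampling rule holds, suitable parameters give almost sure convergence and an $O(1/N)$ rate on every convex problem with a saddle point. If it fails, no parameters do. The criterion also yields convergent methods for cyclic, reshuffled and arbitrary irreducible Markov orders.

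**Keywords.** Saddle Point Optimization, Primal-Dual Methods, Block Coordinate Methods, Random Reshuffling, Markov Sampling

## 1. Introduction

This paper concerns the saddle point problem

$$
\min_{x\in X}\Big\{G(x)+\max_{y\in Y}\sum_{i=1}^p\big[\langle A_ix,y_i\rangle-J_i(y_i)\big]\Big\},\qquad Y=Y_1\times\cdots\times Y_p. \tag{1.1}
$$

The sets $X,Y_i$ are closed convex subsets of Euclidean spaces, and $G:X\to\mathbb R$ and $J_i:Y_i\to\mathbb R$ are convex and lower semicontinuous. We write $A=[A_1;\dots;A_p]$ and $J=\sum_iJ_i$, and we assume that a saddle point exists. Examples include regularized risk minimization, image reconstruction and linearly constrained optimization.

Dang and Lan [7] modified the primal-dual method of Chambolle and Pock [4] so that each iteration updates a single random block $y_i$. They obtained an $O(1/N)$ rate without strong convexity. The methods of Zhang and Xiao [16] and of Chambolle, Ehrhardt, Richtárik and Schönlieb [3] have the same form with different extrapolation steps. Alacaoglu, Fercoq and Cevher [1] proved almost sure convergence of the latter, and [8, 9] treat linear constraints. All of these analyses draw the blocks independently across iterations.

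Implementations often cycle through the blocks, reshuffle them, or follow a walk on a network. What is known about such orders mostly concerns other methods. The cyclic multi-block Alternating Direction Method of Multipliers (ADMM) can diverge [5], while its randomly permuted version converges in expectation on nonsingular linear systems [15]. Variants of ADMM with Markov sampling converge under smoothness or strong convexity assumptions [10, 13]. Projective splitting [6] and cyclic dual averaging [14] are designed for deterministic orders. We know of no published characterization of the orders under which the methods of [3, 7, 16] converge.

We give one, for a larger family in which the dual step uses a fixed combination of past extrapolated points, with weights $\lambda_1,\dots,\lambda_K$. For a stationary ergodic order $(i_t)$ with marginal $\pi$, some choice of constant parameters converges on all problems with $\|A\|\le1$ if and only if

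$$
\sum_{k=1}^K\lambda_k\,\mathbb P(i_{t+k}=i\mid i_1,\dots,i_t)=\pi_i\qquad\text{for all } i \text{ and all } t\ge0. \tag{1.2}
$$

The methods of [3, 7, 16], with their parameters for uniform sampling, have $K=1$. Then (1.2) says exactly that the indices are independent. Even forbidding the same block twice in a row makes these methods diverge on some problem, however small the stepsizes are. On the other hand, every order generated by a finite irreducible Markov chain satisfies (1.2) with explicit weights.

The main work is the proof of necessity. We construct a convex function whose proximal map reads the recent indices from the digits of a number stored in the iterate. It uses them to predict future indices, and correct predictions increase the distance to the solution. The idea resembles the finite-state gambling strategies of Schnorr and Stimm [12]. We also use Moreau's description of proximal maps [11] and classical averaging. The proof of sufficiency combines the recursion of [7] with the Poisson equation technique of stochastic approximation [2].

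Section 2 describes the method. Section 3 proves convergence when (1.2) holds, and Section 4 proves divergence when it fails. Section 5 discusses the scope of the results.

## 2. Randomized First-order Methods with Dependent Sampling

An *order* is a random sequence $(i_t)_{t\ge1}$ in $\{1,\dots,p\}$ whose law does not depend on the problem data. Let $\mathcal F_t=\sigma(i_1,\dots,i_t)$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. We write $\Delta z^t=z^t-z^{t-1}$, and similarly for other sequences.

---

**Algorithm 1.** Primal-dual method with one dual subproblem per iteration

Choose $z^0=(x^0,y^0)\in X\times Y$, stepsizes $\eta,\tau_1,\dots,\tau_p>0$, parameters $\theta,\omega\ge0$, and real weights $\lambda_1,\dots,\lambda_K$ with sum 1. Put $z^t=z^0$ for $t<0$.

**for** $t=1,\dots,N$ **do**

1. Set $\bar x^t=\sum_{k=1}^K\lambda_k(x^{t-k}+\theta\Delta x^{t-k})$.
2. Keep $y_i^t=y_i^{t-1}$ for $i\ne i_t$. For $i=i_t$, set
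$$
y_i^t=\operatorname*{argmin}_{y_i\in Y_i}\ J_i(y_i)-\langle A_i\bar x^t,y_i\rangle+\tfrac1{2\tau_i}\|y_i-y_i^{t-1}\|^2. \tag{2.1}
$$
3. Set
$$
x^t=\operatorname*{argmin}_{x\in X}\ G(x)+\langle Ax,y^t+\omega\Delta y^t\rangle+\tfrac1{2\eta}\|x-x^{t-1}\|^2. \tag{2.2}
$$

**Output:** $\hat z^N=\frac1N\sum_{t=1}^N(x^t,y^{t-1})$.

---

With $K=1$, the choice $(\theta,\omega)=(p,0)$ gives the iteration of [7]. The choice $(0,p)$ gives that of [3], and $\theta\le1$, $\omega=p-1$ gives that of [16]. In general $\bar x^t=\sum_kd_kx^{t-k}$, where

$$
D(q):=(1+\theta-\theta q)\sum_{k=1}^K\lambda_kq^k=\sum_{k=1}^{K+1}d_kq^k,\qquad D(1)=1. \tag{2.3}
$$

**Definition 2.1.** An order is *balanced* for $\lambda$ if (1.2) holds almost surely for some probability vector $\pi$ with positive entries.

In words, the total weight with which the current point enters future updates of block $i$ has conditional mean $\pi_i$, whatever the history. For a stationary order, $\pi$ must be its marginal.

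## 3. Convergence Analysis

Throughout this section the order is balanced for $\lambda$. It need not be stationary. We use the gap function of [7].

**Definition 3.1.** For $\hat z=(\hat x,\hat y)$ and $z=(x,y)$ in $X\times Y$, let
$$
Q(\hat z,z)=[G(\hat x)+\langle A\hat x,y\rangle-J(y)]-[G(x)+\langle Ax,\hat y\rangle-J(\hat y)].
$$

Put $\bar\lambda_j=\sum_{k>j}\lambda_k$, so that $\bar\lambda_0=1$, and define
$$
a_t^i=\frac{\mathbf 1\{i_t=i\}}{\pi_i}-1,\qquad \Gamma_t^i=\sum_{j=1}^{K-1}\bar\lambda_j\,\mathbb E_ta^i_{t+j}.
$$
The following identities take the place of independence.

**Lemma 3.2.** *For every $i$ and every $t\ge1$,*

a) $\mathbb E_{t-1}[a_t^i+\Gamma_t^i]=\Gamma_{t-1}^i$;

b) $\mathbb E_t\sum_{k=1}^{K+1}d_k\Gamma^i_{t+k-1}=0$.

*Proof.* Balance says that $\mathbb E_n\sum_k\lambda_ka^i_{n+k}=0$ for every $n\ge0$. The two sides of a) differ by this expression at $n=t-1$. Applying it at $n=t+j-1$ for $j\ge1$ gives $\mathbb E_t\sum_k\lambda_k\Gamma^i_{t+k-1}=0$. Multiply this by $1+\theta$ and subtract $\theta$ times the same identity at $t+1$, conditioned on $\mathcal F_t$. This gives b). ∎

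We require

$$
\ell:=\theta+\omega+1-\sum_kk\lambda_k\ \ge\ \frac{\sum_{j=0}^{K-1}|\bar\lambda_j|}{\min_i\pi_i},\qquad \max_i\sqrt{\eta\tau_i}\,\|A_i\|\le h_0. \tag{3.1}
$$

Here $h_0\in(0,1]$ is fixed in the next proof. In this section, $h_0$ and the constants $C$ depend only on $\pi,\lambda,\theta,\omega$. The first condition holds for all large $\theta$. For $K=1$ and uniform $\pi$, it reads $\theta+\omega\ge p$.

Set $\gamma_t^i=\ell-\Gamma_t^i$ and $\nu_t^i=\gamma_t^i-1-a_t^i$. By (3.1) and Lemma 3.2 a),

$$
0\le\gamma_t^i\le2\ell,\qquad \nu_t^i\ge0,\qquad \mathbb E_{t-1}\nu_t^i=\gamma_{t-1}^i-1. \tag{3.2}
$$

We use the norm $|z|^2=\|x\|^2/\eta+\sum_i\|y_i\|^2/(\tau_i\pi_i)$. For a comparison point $z=(x,y)$, write
$$
\mathcal J_i^t=J_i(y_i^t)-J_i(y_i)-\langle A_ix,y_i^t-y_i\rangle .
$$

**Proposition 3.3.** *Assume (3.1). For every $z\in X\times Y$, every $n\ge0$ and every bounded stopping time $N\ge n$,*

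$$
\mathbb E_n\Big[\sum_{t=n+1}^N\Big(Q((x^t,y^{t-1}),z)+\tfrac14|\Delta z^t|^2\Big)+\tfrac14|z^N-z|^2+\sum_i\gamma_N^i\mathcal J_i^N\Big]\le R_n(z), \tag{3.3}
$$

*where $R_n(z)=|z^n-z|^2+\sum_{t=n-K+1}^n|\Delta z^t|^2+\sum_i\gamma_n^i\mathcal J_i^n$.*

*Proof.* Each iterate takes finitely many values, so all expectations exist. Put $u^t=x^t-x$, $\bar u^t=\bar x^t-x$, $v^t=y^t-y$ and $\mathcal G^t=G(x^t)-G(x)+\langle Au^t,y\rangle$. Then $Q((x^t,y^{t-1}),z)=\mathcal G^t+\sum_i\mathcal J_i^{t-1}$.

Optimality in (2.2) and (2.1) gives

$$
\mathcal G^t+\langle Au^t,v^t+\omega\Delta y^t\rangle\le\frac{\|u^{t-1}\|^2-\|u^t\|^2-\|\Delta x^t\|^2}{2\eta}, \tag{3.4}
$$

$$
(1+a_t^i)\big(\mathcal J_i^t-\langle A_i\bar u^t,v_i^t\rangle\big)\le\frac{\|v_i^{t-1}\|^2-\|v_i^t\|^2-\|\Delta y_i^t\|^2}{2\tau_i\pi_i}, \tag{3.5}
$$

$$
\mathcal J_i^t-\mathcal J_i^{t-1}-\langle A_i\bar u^t,\Delta y_i^t\rangle\le0. \tag{3.6}
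$$

The last two inequalities read $0\le0$ when $i\ne i_t$. Add $\nu_t^i$ times (3.6) to (3.5). The left side becomes
$$
\gamma_t^i\big(\mathcal J_i^t-\langle A_i\bar u^t,v_i^t\rangle\big)-\nu_t^i\big(\mathcal J_i^{t-1}-\langle A_i\bar u^t,v_i^{t-1}\rangle\big).
$$
The second bracket and the event $\{t\le N\}$ are $\mathcal F_{t-1}$-measurable. By (3.2), we may replace $\nu_t^i$ by $\gamma_{t-1}^i-1$ under the expectation. Summing over $i$, adding (3.4) and summing over $t$, we obtain

$$
\begin{aligned}
\mathbb E_n\Big[\sum_{t=n+1}^N\Big(Q((x^t,y^{t-1}),z)+\tfrac12|\Delta z^t|^2\Big)+\tfrac12|z^N-z|^2+\sum_i(\gamma_N^i\mathcal J_i^N+S_i)\Big]&\\
\le\tfrac12|z^n-z|^2+\sum_i\gamma_n^i\mathcal J_i^n,&
\end{aligned} \tag{3.7}
$$

where
$$
S_i=\sum_{t=n+1}^N\Big[\langle A_iu^t,v_i^t+\omega\Delta y_i^t\rangle-\langle A_i\bar u^t,\ v_i^{t-1}+\gamma_t^iv_i^t-\gamma_{t-1}^iv_i^{t-1}\rangle\Big].
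$$

Let $\mathcal R=|z^n-z|^2+|z^N-z|^2+\sum_{t=n-K+1}^N|\Delta z^t|^2$, and write $\approx$ for equality up to a pathwise error of at most $Ch_0\mathcal R$. Two kinds of terms are negligible in this sense. The first are boundary terms $\langle A_iu^{t'},v_i^t\rangle$ with both times within $K+1$ of $n$, or both within $K+1$ of $N$. The second are sums over $t$ of bounded multiples of $\langle A_i\Delta x^{t-k},\Delta y_i^{t-l}\rangle$ with bounded lags $k,l$. Summation by parts therefore gives
$$
S_i\approx\sum_{t=n+1}^N\big\langle A_i\big[u^t-\bar u^{t+1}-\omega\Delta x^t+\gamma_t^i(\bar u^{t+1}-\bar u^t)\big],v_i^t\big\rangle .
$$
Substitute
$$
u^t-\bar u^{t+1}=\sum_kd_k\sum_{l=0}^{k-2}\Delta x^{t-l},\qquad \bar u^{t+1}-\bar u^t=\sum_kd_k\Delta x^{t+1-k}.
$$
In every term containing $\Delta x^{t-l}$, replace $v_i^t$ by $v_i^{t-l}$ and shift the summation index. Both operations make only negligible errors. Hence
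$$
S_i\approx\sum_{t=n+1}^N\Big[\sum_kd_k(k-1)-\omega+\sum_kd_k\gamma^i_{t+k-1}\Big]\langle A_i\Delta x^t,v_i^t\rangle .
$$
By (2.3), $\ell=\omega-\sum_kd_k(k-1)$. The bracket thus equals $-\sum_kd_k\Gamma^i_{t+k-1}$, which has $\mathcal F_t$-conditional mean zero by Lemma 3.2 b). It follows that $|\mathbb E_n\sum_iS_i|\le Ch_0\mathbb E_n\mathcal R$, with $C$ independent of $h_0$. Choose $h_0$ so that $Ch_0\le1/4$. Then (3.7) implies (3.3). ∎

Fix a saddle point $z^*=(x^*,y^*)$, and put
$$
W_i(y_i)=J_i(y_i)-J_i(y_i^*)-\langle A_ix^*,y_i-y_i^*\rangle\ge0,\qquad W(z)=|z-z^*|^2+\sum_iW_i(y_i).
$$

**Theorem 3.4.** *Suppose that the order is balanced for $\lambda$ and that (3.1) holds. Then $z^t$ converges almost surely to a saddle point of (1.1), and*

$$
\mathbb E\,Q(\hat z^N,z)\le\frac{C\,[W(z^0)+W(z)]}{N}\qquad\text{for all }z\in X\times Y,\ N\ge1. \tag{3.8}
$$

*Proof.* We have $\mathcal J_i^t=W_i(y_i^t)-W_i(y_i)+\langle A_i(x^*-x),y_i^t-y_i\rangle$. By (3.2),
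$$
\sum_i(\gamma_0^i\mathcal J_i^0-\gamma_N^i\mathcal J_i^N)\le2\ell\,[W(z^0)+W(z)]+C|z-z^*|\big(|z^0-z|+|z^N-z|\big).
$$
Use this in (3.3) with $n=0$, and absorb the term containing $|z^N-z|$ by Young's inequality. Convexity of $Q(\cdot,z)$ gives (3.8).

When $z$ is a saddle point, every term on the left of (3.3) is nonnegative. Hence $\Delta z^t\to0$ almost surely. Stopping at the first exit from a ball also gives

$$
\mathbb P\Big(\sup_{t\ge n}|z^t-z|>\epsilon\ \Big|\ \mathcal F_n\Big)\le4R_n(z)/\epsilon^2. \tag{3.9}
$$

In particular, the iterates are almost surely bounded.

By Lemma 3.2 a), $\sum_{t=n+1}^{n+T}a_t^i$ is a sum of bounded martingale differences plus a bounded term. It equals $-T$ if block $i$ is missed in this window, so that event has conditional probability $O(1/T)$. For a fixed large $T$, there are therefore almost surely infinitely many windows of length $T$ containing every block.

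Along a subsequence of their endpoints $n$, we have $z^n\to z^\infty$. The increments vanish and proximal maps are continuous, so $z^\infty$ is a fixed point of every subproblem. It is thus a saddle point. Apply (3.5) with $z=z^\infty$ at the last update of each block. This shows that $\mathcal J_i^n\to0$, and hence $R_n(z^\infty)\to0$, along the subsequence.

Let $\mathcal E$ be the event $\limsup_{t,t'\to\infty}|z^t-z^{t'}|>2\epsilon$. On each atom of $\mathcal F_n$, (3.9) gives $\mathbb P(\mathcal E\mid\mathcal F_n)\le4\epsilon^{-2}\inf_zR_n(z)$, where the infimum is over saddle points. The right side has lower limit zero, and the left side tends to $\mathbf 1_{\mathcal E}$ by Lévy's theorem. So $\mathbb P(\mathcal E)=0$ for every $\epsilon>0$, and $z^t\to z^\infty$. ∎

The next corollary lists weights for common orders.

**Corollary 3.5.** *Under (3.1), the conclusions of Theorem 3.4 hold in each of the following cases.*

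a) *The order is cyclic, and $\lambda_1=\dots=\lambda_p=1/p$.*

b) *Each epoch is an independent uniform permutation, $\lambda_p=1$, and all other weights vanish.*

c) *Each index is uniform among those different from its predecessor, and $(\lambda_1,\lambda_2)=(1/p,1-1/p)$.*

d) *The index is a function, onto $\{1,\dots,p\}$, of a finite irreducible Markov chain whose transition matrix $P$ has minimal polynomial $(q-1)\phi(q)$, and $\sum_k\lambda_kq^k=q\phi(q)/\phi(1)$.*

*Proof.* In a), each block occurs once in any $p$ consecutive iterations. In b), $i_{t+p}$ belongs to an epoch independent of $\mathcal F_t$. In d), $\phi(P)/\phi(1)$ is the spectral projection for the simple eigenvalue 1. Every row of $\sum_k\lambda_kP^k$ is therefore the stationary distribution. Case c) is d) with $\phi(q)=q+1/(p-1)$. ∎

## 4. Divergence analysis without the balance condition

We now fix a stationary ergodic order with positive marginal $\pi$ that is not balanced for $\lambda$. We also fix arbitrary $\eta,\tau_i>0$ and $\theta,\omega\ge0$. Expectations refer to the two-sided stationary extension of the order.

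A sequence $(i_t)_{t\ge1}$ is *generic* if every finite word occurs in it with limiting frequency equal to its probability. Almost every realization is generic, by the ergodic theorem.

A *filter* is a function of $q$ that is analytic near the closed unit disk and has real Taylor coefficients. It acts on sequences by convolution, with $(qu)_t=u_{t-1}$. Besides $D$, we use the following filters, where $0<\beta\le1/8$:
$$
H=1+\omega-\omega q,\qquad P_k=1-k\beta q\quad(k=1,2),\qquad S=\frac H{P_1P_2},\qquad M=\frac\beta{P_1}+\frac{2\beta}{P_2}.
$$

We attach a number $c(i)$ to each block and write $c_t=c(i_t)$. Given a finite word and a sign, let $\chi_t$ equal that sign if the word ends at time $t$, and zero otherwise. For a one-sided sequence, put $c_t=\chi_t=0$ for $t\le0$.

The first lemma finds a word that predicts future indices and can be recognized from a single real number.

**Lemma 4.1.** *There are numbers $c(i)\in(-1,1)$ with $\mathbb Ec_0=0$, a value of $\beta$, a word, a sign, a number $\sigma>0$ and a smooth function $\kappa:\mathbb R\to\mathbb R$ such that*

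a) $\mathbb E[c_0\,(DP_1^{-1}\chi)_0]>0$;

b) *for every one-sided index sequence and every $t\ge1$, $\kappa$ equals $\chi_t$ on the interval of radius $3\sigma$ around $(Sc)_t$.*

*Proof.* Let $\mathcal P=\sigma(i_t:t\le0)$. On $L^2(\mathcal P)$, let $U$ shift a random variable forward by one step and then condition on $\mathcal P$. Then $\|U\|\le1$ and $U^kc_0=\mathbb E[c_k\mid\mathcal P]$.

Since (1.2) fails, $\sum_k\lambda_kU^kc_0\ne0$ for some centered indicator $c$. This persists under scaling and small perturbations. We may therefore take the $c(i)$ distinct, nonzero, centered and in $(-1,1)$.

Consider the compact space of pasts $(c_t)_{t\le0}$ with entries in $\{0,c(1),\dots,c(p)\}$. We claim that the continuous map $c\mapsto(Sc)_0$ is injective on this space when $\beta$ is small. The sequence $Hc$ determines $c$, because $1/H$ is a filter, and it takes values in a finite set independent of $\beta$. The coefficients of $1/(P_1P_2)$ are $\beta^k(2^{k+1}-1)$, and each is at most $3\beta$ times the preceding one. For small $\beta$, the most recent difference between two sequences $Hc$ outweighs all older differences. This proves the claim, and we fix such a $\beta$.

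The operators $1+\theta-\theta U$ and $1-\beta U$ are invertible. By (2.3), $\varphi=D(U)P_1(U)^{-1}c_0$ is nonzero. Some cylinder event in $\mathcal P$ therefore has an indicator not orthogonal to $\varphi$. Take its word, and choose the sign so that $\mathbb E[\chi_0\varphi]>0$. By stationarity, this is a).

The pasts ending in this word and the remaining pasts have disjoint compact images under $c\mapsto(Sc)_0$. Choose $\kappa$ to equal the sign near the first image and zero near the second. This gives b). ∎

For $h>0$, put $\Lambda=1-q+h^2DHM$.

**Lemma 4.2.** *For all sufficiently small $h$, the function $\Lambda$ has exactly one zero $q_h$ in $|q|\le2$, and $q_h>1$. The filter $S_h=(q_h-q)S/\Lambda$ satisfies $|(S_hc)_t-(Sc)_t|\le\sigma$ for every index sequence. Moreover, the bounded sequences*
$$
m_t=-c_t\Big(\frac{h^2DHM}{\Lambda}\,c\Big)_t,\qquad g_t=c_t\Big(\frac{D(1-q)}{P_1\Lambda}\,\chi\Big)_t
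$$
*satisfy $\mu:=1+\mathbb Em_0>0$ and $\bar g:=\mathbb Eg_0>0$.*

*Proof.* Rouché's theorem gives a unique zero, which is real by symmetry. From $q_h-1=h^2(DHM)(q_h)$ we get $(q_h-1)/h^2\to M(1)>0$. The analytic function $\Lambda/(q_h-q)$ tends to 1 uniformly on $|q|=2$, and hence on the disk. By Cauchy's estimates, $T_h=(q_h-q)/\Lambda$ tends to 1 in the $\ell^1$ norm of its coefficients. This proves the assertion about $S_h$.

The filter $\Pi_h=(q_h-1)/(q_h-q)$ averages with geometric weights. By the mean ergodic theorem, $(\Pi_hc)_0\to0$ and $(\Pi_h\chi)_0\to\mathbb E\chi_0$ in $L^2$ as $h\to0$. We have
$$
\frac{h^2}\Lambda=\frac{h^2}{q_h-1}\,\Pi_hT_h,\qquad \frac{1-q}\Lambda=(1-\Pi_h)T_h .
$$
Since $\mathbb Ec_0=0$, it follows that $\mathbb Em_0\to0$ and $\mathbb Eg_0\to\mathbb E[c_0(DP_1^{-1}\chi)_0]>0$. ∎

Fix such an $h\le1$, as small as desired. We now define the problem, using two further small parameters $\varepsilon$ and $\delta\le h$.

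*The constraints.* Take $X=Y_i=\mathbb R^4$ and $J_i=0$. With $a=(1,-1,0,0)^T$ and $b=(0,0,1,1)^T$, set
$$
B_i=\delta^2aa^T+\delta h\,c(i)(ab^T+ba^T)+h^2bb^T,\qquad A_i=(B_i/(\eta\tau_i))^{1/2}.
$$
Each $B_i$ is positive semidefinite, has range $\operatorname{span}\{a,b\}$, and has norm at most $4h^2$.

*The objective.* Define the linear form
$$
L(v_1,v_2)=\frac{(1-2\beta q_h)v_2-(1-\beta q_h)v_1}{\beta h}.
$$
Let $\rho$ be a nonzero smooth function supported in $[-1,1]$, with $|\rho|\le1$ and $\alpha\rho(\alpha)\ge0$. Let $\vartheta$ be a smooth compactly supported function on $\mathbb R^2$ that equals 1 on the ball of radius $R$. The radius is fixed in Proposition 4.3, independently of $\varepsilon$ and $\delta$. Put
$$
\psi(\alpha,v_1,v_2)=v_1\,\rho(\alpha)\,\kappa(L(v_1,v_2))\,\vartheta(v_1,v_2),\qquad
\Psi(u)=u_1^2\,\psi\Big(\frac{u_2}{u_1},\frac{u_3}{u_1},\frac{u_4}{u_1}\Big),
$$
with $\Psi(u)=0$ when $u_1=0$. Since $\psi$ has compact support, $\Psi$ is smooth away from the origin. It is homogeneous of degree two, so its gradient is globally Lipschitz. Let
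$$
\Phi(u)=\tfrac12(1-\delta^2)u_1^2+\tfrac14u_2^2+\tfrac12\beta u_3^2+\beta u_4^2+\varepsilon\Psi(\delta u_1,u_2,u_3,u_4).
$$
The second derivative of the last term in a direction $u$ is $O(\varepsilon)(\delta^2u_1^2+u_2^2+u_3^2+u_4^2)$. For small $\varepsilon$ and $\delta\le1/2$, both $\Phi$ and $\frac12\|\cdot\|^2-\Phi$ are therefore strongly convex. Define
$$
G=\big(\Phi^*-\tfrac12\|\cdot\|^2\big)/\eta ,
$$
where $\Phi^*$ is the convex conjugate. Then $G$ is strongly convex, has a Lipschitz gradient, and has minimum $G(0)=0$. The proximal map of $\eta G$ is $(\nabla\Phi^*)^{-1}=\nabla\Phi$, and the origin is a saddle point.

*The iteration.* Write
$$
x^t=(\xi_t,\ \delta w_t,\ \delta v_{1,t},\ \delta v_{2,t}),\qquad \eta A^Ty^t=\delta(\zeta_ta+s_tb).
$$
Start from $w_0=\zeta_0=1$ and $\xi_0=v_{1,0}=v_{2,0}=s_0=0$. This is possible because $a$ lies in the range of $A_1^T$. Put $v=v_1+v_2$, $\xi'=\xi-\delta w$ and $e_t=c_t(D\xi')_t$. Step (2.1) gives $\eta A^T\Delta y^t=B_{i_t}\bar x^t$, that is,

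$$
\Delta\zeta_t=\delta\big[(D\xi')_t+hc_t(Dv)_t\big],\qquad \Delta s_t=he_t+h^2(Dv)_t. \tag{4.1}
$$

The argument of the proximal map in (2.2) has scaled coordinates

$$
\hat\xi_t=\xi_{t-1}-\delta(H\zeta)_t,\qquad \hat w_t=w_{t-1}+(H\zeta)_t,\qquad \hat v_{k,t}=v_{k,t-1}-(Hs)_t. \tag{4.2}
$$

With all derivatives evaluated at $(\hat\xi_t,\hat w_t,\hat v_{1,t},\hat v_{2,t})$, the new point is

$$
\xi_t=(1-\delta^2)\hat\xi_t+\varepsilon\delta^2\partial_1\Psi,\qquad
w_t=\tfrac12\hat w_t+\varepsilon\partial_2\Psi,\qquad
v_{k,t}=k\beta\hat v_{k,t}+\varepsilon\partial_{k+2}\Psi. \tag{4.3}
$$

Let $Z_t=(\xi_t,\zeta_t)$ and $r_t=\|Z_t\|$. Define $\tilde\rho(\xi,\zeta)=\xi\rho(2\zeta/\xi)$, extended by zero at $\xi=0$. This function is Lipschitz and smooth away from the origin, and $\zeta\tilde\rho(\xi,\zeta)\ge0$.

The next proposition reduces the iteration to a perturbed rotation of $Z_t$. Constants in $O(\cdot)$ do not depend on $\varepsilon$, $\delta$, $t$ or the index sequence.

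**Proposition 4.3.** *There is a radius $R$ such that, for all sufficiently small $\varepsilon,\delta$ and every index sequence,*

$$
\Delta\xi_t=-\delta\zeta_{t-1}+O(\delta^2)\,r_{t-1}, \tag{4.4}
$$

$$
\Delta\zeta_t=\delta\big[(1+m_t)\xi_{t-1}+\varepsilon hg_t\,\tilde\rho(Z_{t-1})\big]+O(\delta\varepsilon^2+\delta^2)\,r_{t-1}, \tag{4.5}
$$

*and $w_t=\zeta_t+O(\varepsilon+\delta)r_t$.*

*Proof.* Put $f_n=\varepsilon\chi_n\hat\xi_n\rho(\hat w_n/\hat\xi_n)$, with $f_n=0$ if $n\le0$ or $\hat\xi_n=0$. We prove by induction that, for suitable constants $C_1,C_2$,

1. $\|\Delta Z_n\|\le C_1\delta r_{n-1}$;
2. $|w_n-\zeta_n|\le C_2(\varepsilon+\delta)r_n$;
3. $v_{1,n}=\beta\hat v_{1,n}+f_n$, $\ v_{2,n}=2\beta\hat v_{2,n}$, and $|f_n|\le2\varepsilon r_{n-1}$.

These statements hold for $n\le0$. Assume them for $n<t$, and write $r=r_{t-1}$.

*Step 1: the linear part.* Solving (4.1), (4.2) and statement 3 gives

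$$
\hat v_1=\frac{qf-Hs}{P_1},\qquad \hat v_2=-\frac{Hs}{P_2},\qquad \Lambda s=he+\frac{h^2D}{P_1}f \tag{4.6}
$$

through time $t$, and

$$
v=\frac f{P_1}-MHs=-\frac{hHM}\Lambda\,e+\frac{1-q}{P_1\Lambda}\,f \tag{4.7}
$$

through time $t-1$. Since $D(0)=0$, the value $f_t$ does not enter these identities.

Fix $\gamma\in(1,q_h)$. We will take $\varepsilon,\delta\le1/2$ so small that $1-C_1\delta\ge\max\{1/\gamma,3/4\}$ and $C_2(\varepsilon+\delta)\le1$. Then $r_{t-1-k}\le\gamma^kr$, and $|w_n|\le2r_n$ for $n<t$. All the filters above converge absolutely beyond $|q|=\gamma$. Hence
$$
|(D\xi')_t|+|(Dv)_t|+\|(\hat v_{1,t},\hat v_{2,t})\|\le C_0r,
$$
where $C_0$ depends only on the filters and $\gamma$. Set $C_1=C_0+2$ and $R=2C_0+1$.

*Step 2: statements 1 and 2.* By (4.1), $|\Delta\zeta_t|\le C_0\delta r$. The argument of $\Psi$ in (4.3) is $O(r)$, and so is $\nabla\Psi$. Equations (4.2) and (4.3) now give (4.4), $|\hat\xi_t|\le2r$ and statement 1, for small $\delta$. They also give
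$$
w_t-\zeta_t=\tfrac12(w_{t-1}-\zeta_{t-1})+O(\varepsilon+\delta)r,
$$
with a constant independent of $C_2$. Since $r\le\frac43r_t$, statement 2 follows if $C_2$ is large enough. Furthermore,

$$
(\hat\xi_t,\hat w_t)=(\xi_{t-1},2\zeta_{t-1})+O(\varepsilon+\delta)r. \tag{4.8}
$$

*Step 3: freezing the slow variables.* Statement 1 implies $\|Z_{t-1-k}-Z_{t-1}\|\le C_1\delta k\gamma^kr$. Let $F$ be a fixed filter that is analytic beyond $|q|=\gamma$. Using $D(1)=1$ and (4.8) at earlier times, we obtain

$$
(Fe)_t=\xi_{t-1}(Fc)_t+O(\delta)r,\qquad (DFf)_t=\varepsilon\tilde\rho(Z_{t-1})(DF\chi)_t+O(\varepsilon^2+\delta)r. \tag{4.9}
$$

Substituting (4.7) and (4.9) into (4.1) proves (4.5).

*Step 4: statement 3.* If $|\hat w_t|>|\hat\xi_t|$, then $\Psi$ vanishes near its argument and $f_t=0$. Otherwise (4.8) gives $|\hat\xi_t|\ge r/2$. The cutoff $\vartheta$ then equals 1 near $(\hat v_{1,t},\hat v_{2,t})/\hat\xi_t$. The identity
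$$
(1-2\beta q_h)P_1-(1-\beta q_h)P_2=\beta(q-q_h),
$$
together with (4.6) and (4.9), yields
$$
L(\hat v_{1,t},\hat v_{2,t})=(S_he)_t+O(\varepsilon)r=\xi_{t-1}(S_hc)_t+O(\varepsilon+\delta)r .
$$
By Lemma 4.2, $L(\hat v_{1,t},\hat v_{2,t})/\hat\xi_t$ is within $2\sigma$ of $(Sc)_t$ for small $\varepsilon,\delta$. By Lemma 4.1 b), $\Psi(u)=\chi_t\,u_3\,u_1\rho(u_2/u_1)$ near its argument. Thus $\varepsilon\partial_3\Psi=f_t$ and $\partial_4\Psi=0$, which completes the induction. ∎

In (4.5), the prediction contributes a term of order $\varepsilon\delta$. Any damping from the proximal steps and the extrapolation lies in the $O(\delta^2)$ remainders. This leads to the main theorem.

**Theorem 4.4.** *Suppose that a stationary ergodic order with positive marginal is not balanced for $\lambda$. Let $\eta,\tau_i>0$ and $\theta,\omega\ge0$ be arbitrary. There is a problem (1.1) with $X=Y_i=\mathbb R^4$, $J=0$, $G$ strongly convex with Lipschitz gradient, and $\|A\|$ as small as desired, together with a starting point, such that*
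$$
\liminf_{N\to\infty}\frac1N\log\|x^N\|>0
$$
*along every generic sequence, and hence almost surely. The origin is a saddle point, and $Q(\hat z^N,0)$ is unbounded along these sequences.*

*Proof.* Use the problem constructed above. Let $\phi$ be the polar angle of $(\sqrt\mu\,\xi,\zeta)$, and put
$$
k(\phi)=\frac{h\bar g\,\zeta\tilde\rho(\xi,\zeta)}{\mu\xi^2+\zeta^2}.
$$
This smooth periodic function is nonnegative and has mean $\bar k>0$. Choose a periodic function $F$ with $\sqrt\mu F'=\bar k-k$, and define
$$
V(Z)=\tfrac12\log(\mu\xi^2+\zeta^2)+\varepsilon F(\phi).
$$
Along the vector field $(-\zeta,\ \mu\xi+\varepsilon h\bar g\tilde\rho)$, the first term has derivative $\varepsilon k(\phi)$, and $\phi$ has derivative $\sqrt\mu+O(\varepsilon)$. So $V$ has derivative $\varepsilon\bar k+O(\varepsilon^2)$.

The gradient and Hessian of $V$ are homogeneous of degrees $-1$ and $-2$. Taylor's formula and Proposition 4.3 therefore give

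$$
V(Z_t)-V(Z_{t-1})=\delta\big[\varepsilon\bar k+\alpha_t(m_t-\mathbb Em_0)+\alpha_t'(g_t-\bar g)+O(\varepsilon^2+\delta)\big]. \tag{4.10}
$$

Here $\alpha_t=\xi\,\partial_\zeta V$ and $\alpha'_t=\varepsilon h\tilde\rho\,\partial_\zeta V$, both evaluated at $Z_{t-1}$. They are smooth functions of its direction, so they are bounded and change by $O(\delta)$ per iteration.

For any integer $T\ge1$, it follows that
$$
\sum_{t=1}^N\alpha_t(m_t-\mathbb Em_0)=\sum_{t=1}^N\frac{\alpha_t}T\sum_{j=1}^T(m_{t+j}-\mathbb Em_0)+O(\delta TN+T),
$$
and the same holds for $g$. The sequences $m_t$ and $g_t$ are uniform limits of functions of finitely many consecutive indices. Along a generic sequence, the absolute values of their centered window averages therefore have time averages equal to their expectations. Set
$$
\epsilon_T=\mathbb E\Big|\frac1T\sum_{j=1}^Tm_j-\mathbb Em_0\Big|+\mathbb E\Big|\frac1T\sum_{j=1}^Tg_j-\bar g\Big|.
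$$
This quantity does not depend on $\varepsilon$ or $\delta$, and it tends to zero by ergodicity. Summing (4.10), we find
$$
\liminf_{N\to\infty}\frac{V(Z_N)}N\ge\delta\big[\varepsilon\bar k-O(\varepsilon^2+\epsilon_T+\delta T)\big].
$$
Choose $\varepsilon$ small, then $T$ large, and then $\delta$ small. The right side is positive, so $r_N$ grows exponentially. Since $w_N=\zeta_N+O(\varepsilon+\delta)r_N$, we have $\|x^N\|\ge\delta r_N/2$. This proves the first assertion.

Finally, $x^N=N\hat x^N-(N-1)\hat x^{N-1}$, so the averages $\hat x^N$ are unbounded. Hence $Q(\hat z^N,0)=G(\hat x^N)$ is unbounded. ∎

Theorems 3.4 and 4.4 combine into the characterization stated in the introduction.

**Corollary 4.5.** *For a stationary ergodic order with positive marginal and given weights $\lambda$, the following are equivalent.*

a) *The order is balanced for $\lambda$.*

b) *Some parameters $\eta,\tau_i,\theta,\omega$ give almost sure convergence to a saddle point and the bound (3.8), for every problem with $\|A\|\le1$ and every starting point.*

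c) *Some parameters give bounded iterates with positive probability, for every such problem and every starting point.*

*For $K=1$, these statements hold if and only if the indices are independent and identically distributed.*

*Proof.* Theorem 3.4 shows that a) implies b), and b) clearly implies c). Theorem 4.4 shows that c) implies a). For $K=1$, condition (1.2) says that $i_{t+1}$ has conditional law $\pi$ given $\mathcal F_t$. ∎

Theorem 4.4 does not require a stationary start. The orders in Corollary 3.5 are almost surely generic for their stationary versions. For $p\ge2$ and $K=1$, divergence therefore occurs under cyclic sampling, under random reshuffling, and under every irreducible Markov chain on the blocks whose transition rows are not all equal.

The last corollary identifies the orders for which some weights work.

**Corollary 4.6.** *A stationary ergodic order with positive marginal admits weights satisfying Corollary 4.5 if and only if the predictions*
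$$
\mathbb P(i_k=i\mid i_0,i_{-1},\dots),\qquad k\ge1,\quad 1\le i\le p,
$$
*span a finite-dimensional subspace of $L^2$.*

*Proof.* Balance gives a linear recurrence in $k$ for the centered predictions, so their span is finite-dimensional. Conversely, suppose that the span of the centered predictions is finite-dimensional. It is invariant under the operator $U$ of Lemma 4.1. If $U\varphi=\varphi$, equality of norms forces $\varphi$ to equal its shift, so a centered $\varphi$ vanishes by ergodicity. The characteristic polynomial $\phi$ of $U$ on this span thus has $\phi(1)\ne0$. The coefficients of $q\phi(q)/\phi(1)$ are balancing weights. ∎

For example, let $p\ge2$ and consider the golden-ratio order $i_t=1+\lfloor p\{u+t(\sqrt5-1)/2\}\rfloor$, with $u$ uniform on $[0,1)$. Its past determines its future. Balance would impose a finite linear recurrence on the indicators $\mathbf 1\{i_t=i\}$ and make them eventually periodic, which they are not. No weights work for this order.

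## 5. Conclusions

For stationary ergodic orders, the identity (1.2) decides whether Algorithm 1 can be tuned to converge on all convex saddle point problems. With the usual one-step extrapolation, only independent sampling qualifies. Longer extrapolations accommodate exactly the orders whose predictions span a finite-dimensional space.

The results have the following limits.

- The parameters are constant. Diminishing or adaptive stepsizes, and stepsizes tuned to strong convexity moduli, are not covered.
- The divergent problems have a nonlinear $G$. Necessity is not asserted for the subclass with linear $G$ and unconstrained $x$, which corresponds to ADMM.
- The divergence rate can be very small. We also have not optimized $h_0$ and $C$, and we do not claim that the methods of Corollary 3.5 match the dependence on $p$ of independent sampling.
- We do not decide whether a single deterministic sequence with the word frequencies of independent sampling can work for all problems when $K=1$.
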